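# The query complexity of conic inequalities involving a monotone map

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be a monotone map on an $n$-dimensional Euclidean space and $S$ a closed convex set. We ask how many resolvent evaluations are needed to solve $(x,f(x))\in S$ to accuracy $\varepsilon$, given a bound on the norm of some solution. This covers all systems $Ax+Bf(x)\preceq p$ over symmetric cones. Call a point of $S$ an obstruction if it has an outer normal $(a,b)$ with $\langle a,b\rangle<0$. For every $S$, the worst exponent of $1/\varepsilon$ over classes of strongly monotone Lipschitz maps equals a dimension $\kappa(S)$ of the set of obstructions. This dimension is an integer when $S$ is semialgebraic. When $S$ is a polyhedron, it is the largest positive index of the form $\langle x,y\rangle$ on a face consisting of obstructions, and it remains the exact exponent for all maximal monotone $f$. For arbitrary $S$ and maximal monotone $f$, a sign condition decides whether $O(n\log(1/\varepsilon))$ evaluations suffice or order $1/\varepsilon$ are necessary. Only evaluations are counted, not the work between them.

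**AMS subject classifications:** 90C60, 47H05, 90C33, 65K10.

**Keywords:** symmetric cone; system of inequalities; monotone map; query complexity; copositivity

## 1 Introduction

Let $V$ be a Euclidean Jordan algebra of dimension $n$, with identity $e$ and cone of squares $K$ [1]. Write $x\preceq y$ when $y-x\in K$. Lu and Zhang [2], extending work on the nonnegative orthant [3], proposed a smoothing Newton method for
$$f(x)\preceq 0 \tag{1.1}$$
with $f$ monotone. One of their aims was to find starting points for interior point methods. Their convergence theorem gives no complexity bound. It also needs a solvability hypothesis, as $f\equiv e$ shows.

In that application, (1.1) usually comes with further constraints. A monotone complementarity problem, for instance, also prescribes the sign of $x$. We therefore consider
$$(x,f(x))\in S, \tag{1.2}$$
where $S\subset V\times V$ is nonempty, closed and convex. This includes any system of affine conic inequalities and equations in $x$ and $f(x)$.

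For monotone equations and variational inequalities, cutting plane methods need only logarithmically many evaluations in fixed dimension [4,5]. The optimal dimension-free rates of higher-order methods were recently settled up to logarithms [6,7]. Those problems have convex solution sets. System (1.2) in general does not, and the obvious method for it is a grid search with $\varepsilon^{-n}$ evaluations. This leads to the question: *how much does monotonicity of $f$ help in solving (1.2), and which property of $S$ decides this?*

We show that the answer depends only on the **obstructions** of $S$, the points with an outer normal $(a,b)$ satisfying $\langle a,b\rangle<0$. Section 2 defines a number $\kappa(S)\in[0,n]$ that measures the largest strongly monotone sets of obstructions. Assume that a solution of norm at most $R$ exists, and count resolvent evaluations. Theorem 4.3 gives the following.

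1. For every $S$, the worst exponent of $1/\varepsilon$ over classes of strongly monotone Lipschitz maps is exactly $\kappa(S)$.
2. For semialgebraic $S$, $\kappa(S)$ is the largest dimension of a manifold of obstructions on whose tangent spaces $\langle x,y\rangle$ is positive definite.
3. For polyhedral $S$, $O(\varepsilon^{-\kappa(S)}\log(1/\varepsilon))$ evaluations suffice for all maximal monotone $f$, and this is optimal up to the logarithm.
4. For every $S$, either $\kappa(S)=0$, and $O(n\log(2R/\varepsilon))$ evaluations suffice for all maximal monotone $f$, or $\kappa(S)\ge1$.

For example, adding $x\preceq0$ to (1.1) leaves $\kappa=0$, while adding $x\succeq0$ gives $\kappa=n-1$, over every symmetric cone. Over the orthant, $f(x)+Ax\le p$ has $\kappa=0$ if $A$ is copositive. Otherwise $\kappa=n+1-s$, where $s$ is the least order of a principal submatrix that is not copositive.

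The main step is Theorem 3.1. Once the data rule out all obstructions, logarithmically many further evaluations solve the system.

The closest earlier result we know is due to Mangasarian and Pang [8]. For the extended linear complementarity problem, they showed that a copositivity condition, which amounts to the absence of obstructions, makes the stationary points of a bilinear program solutions. We also borrow Vavasis's subdivision along the few nonconvex directions of a quadratic form [9], Fitzpatrick's gap function [10], and the centroid method and hidden-bump lower bounds found in [11]. Packing numbers play a similar role in Lipschitz optimization [12].

Section 2 defines and computes $\kappa(S)$. Section 3 presents the algorithm, and Section 4 proves the matching bounds. Examples and remarks follow in Sections 5 and 6.

## 2 Preliminaries

### 2.1 Monotone graphs and obstructions

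Let $Z=V\times V$, with closed unit ball $\mathbb B$. For $z=(x,y)$ put
$$u=\frac{x+y}{\sqrt2},\qquad v=\frac{x-y}{\sqrt2},\qquad q(z)=2\langle x,y\rangle=\|u\|^2-\|v\|^2 .$$
This change of coordinates is an isometry. Until Section 5 we write points as $(u,v)$. Let $J(u,v)=(u,-v)$, so that $[z,z']=\langle Jz,z'\rangle$ is the bilinear form of $q$.

A set is *monotone* if $q(z-z')\ge0$ for all its points $z,z'$. It is *$c$-antitone* if $q(z-z')\le c$ for all of them. The *positive index* of a convex set is the largest dimension of a subspace, parallel to its affine hull, on which $q$ is positive definite.

By Minty's theorem [13], the graphs of maximal monotone, possibly set-valued, maps $f$ are exactly the sets $\{(u,Tu):u\in V\}$ with $T:V\to V$ nonexpansive. The map $f$ is strongly monotone and Lipschitz exactly when $T$ is $\theta$-Lipschitz for some $\theta<1$. A *query* evaluates $T$ at a point, which is the same as evaluating the resolvent of $f$. An *$\varepsilon$-solution* is a point of the graph within distance $\varepsilon$ of $S$.

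For $0<\theta\le1$, let $\mathcal F(\theta,R)$ consist of the maps $f$ for which $T$ is $\theta$-Lipschitz and the graph meets $S\cap R\mathbb B$. Let $N(\theta,R,\varepsilon)$ be the least number of queries with which a deterministic algorithm, knowing $S,\theta,R$, finds an $\varepsilon$-solution for every $f\in\mathcal F(\theta,R)$.

Write $N_S(z)$ for the normal cone of $S$. The set of obstructions is
$$\Sigma=\{z\in S:\ q(\nu)<0\text{ for some }\nu\in N_S(z)\}.$$
For $\theta<1$, let $\Sigma_\theta\subset\Sigma$ consist of the points having a normal $\nu=(\nu_u,\nu_v)\ne0$ with $\|\nu_u\|\le\theta\|\nu_v\|$. Let $P(\theta,R,\varepsilon)$ be the largest size of a subset of $\Sigma_\theta\cap R\mathbb B$ whose distinct points satisfy
$$\|u-u'\|\ge\varepsilon,\qquad \|v-v'\|\le\theta\|u-u'\|. \tag{2.1}$$
Define
$$\kappa(S)=\sup_{\theta<1,\ R>0}\ \limsup_{\varepsilon\to0}\frac{\log(1+P(\theta,R,\varepsilon))}{\log(1/\varepsilon)} .$$

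The two inequalities involving $\theta$ say that $q(\nu)\le-c\|\nu\|^2$ and $q(z-z')\ge c\|z-z'\|^2$, with $c=(1-\theta^2)/(1+\theta^2)$. Hence $\kappa$ is invariant under translations and under linear maps preserving $q$.

We say that $S$ satisfies the *sign condition* if
$$q(z'-z)\le0\qquad\text{for all }z\in\Sigma,\ z'\in S. \tag{2.2}$$

### 2.2 Basic results

For a convex combination $\bar m=\sum_i\lambda_im_i$ and any $z$,
$$\sum_i\lambda_iq(z-m_i)=q(z-\bar m)+\operatorname{Var},\qquad \operatorname{Var}:=\tfrac12\sum_{i,j}\lambda_i\lambda_jq(m_i-m_j). \tag{2.3}$$

We shall also *thin* sets. For $L\ge1$, an $h$-separated finite subset of $\mathbb R^n$ has an $Lh$-separated subset containing at least the fraction $(2L+1)^{-n}$ of its points.

If $q(\nu)<0$, the $q$-orthogonal complement of $J\nu$ has signature $(n,n-1)$. So there are linear coordinates $(w,s,\zeta)\in\mathbb R^n\times\mathbb R\times\mathbb R^{n-1}$ in which
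$$q=\|w\|^2-s^2-\|\zeta\|^2$$
and $s$ is a positive multiple of $-\langle\nu,z\rangle$. We call them *adapted to $\nu$*.

**Proposition 2.1** *Let $E$ be a compact subset of an affine subspace of positive index $k$. Suppose $|q(z-z')|\le c$ on $E\times E$, and let $0<\delta^2\le c$. Then $E$ is a union of at most $C_n(c/\delta^2)^{k/2}$ sets that are $\delta^2$-antitone, where $C_n$ depends only on $n$.*

**Proof.** Let $d$ be the dimension of the affine hull of $E$. Choose $m_0,\dots,m_d\in E$ spanning a simplex of maximal volume. Every point of $E$ is then $m_0+\sum\xi_i(m_i-m_0)$ with $|\xi_i|\le1$.

In these coordinates, $q$ has a matrix with entries at most $3c/2$ in absolute value. It has at most $k$ positive eigenvalues, each at most $3nc$. Project $\xi$ onto the span of the corresponding eigenvectors, and partition the image into cells of diameter at most $\delta/\sqrt{3nc}$. The preimages of the cells are $\delta^2$-antitone. ∎

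**Proposition 2.2** *Let $S$ be semialgebraic. Let $k$ be the largest dimension of a $C^1$ submanifold of $Z$, contained in $\Sigma$, on whose tangent spaces $q$ is positive definite. Put $k=0$ if $\Sigma=\emptyset$. Then:*

*(i) $P(\theta,R,\varepsilon)=O(\varepsilon^{-k})$ for all $\theta<1$ and $R$.*

*(ii) If $k\ge1$, then $P(\theta,R,\varepsilon)\ge c\varepsilon^{-k}$ for some $\theta<1$, $R$, $c>0$ and all small $\varepsilon$.*

*Thus $\kappa(S)=k$. If $S$ is a polyhedron with $\Sigma\neq\emptyset$, then $k$ is the largest positive index of a face contained in $\Sigma$.*

**Proof.** (i) We use Kurdyka's theorem [14]: a bounded semialgebraic subset of $Z$ is a finite union of pieces, in each of which any two points are joined by a piecewise $C^1$ arc of length at most $C_n$ times their distance.

The set $\Sigma\cap R\mathbb B$ is semialgebraic. Given $\beta>0$, cover it by finitely many semialgebraic $C^1$ manifolds contained in it, on each of which the tangent spaces differ by at most $\beta$. Apply Kurdyka's theorem to each manifold.

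Fix a resulting piece, and a tangent space $\mathcal T$ of the manifold containing it. Every chord $\xi$ of the piece satisfies $\operatorname{dist}(\xi,\mathcal T)\le C_n\beta\|\xi\|$. By the definition of $k$, the positive index of $\mathcal T$ is at most $k$. Let $\Pi$ be the orthogonal projection onto the span of the positive eigenvectors of $q|_{\mathcal T}$. Then
$$q(\xi)\le\|\Pi\xi\|^2+3C_n\beta\|\xi\|^2 .$$
Chords satisfying (2.1) have $q(\xi)\ge c\|\xi\|^2$. For small $\beta$ they therefore have $\|\Pi\xi\|^2\ge c\varepsilon^2/2$. So each piece contributes $O(\varepsilon^{-k})$ points.

(ii) On a small patch of a $k$-dimensional manifold as in the statement, all chords satisfy the second inequality of (2.1), for $\theta$ close to $1$. Since $\Sigma=\bigcup_{j\ge2}\Sigma_{1-1/j}$, some $\Sigma_\theta$ meets the patch in a set of positive $k$-dimensional outer measure. A maximal subset with $\varepsilon$-separated $u$-coordinates has at least $c\varepsilon^{-k}$ points.

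For a polyhedron, $\Sigma$ is a finite union of closed faces. Any manifold in $\Sigma$ has a nonempty open part inside one of them, which gives the last assertion. ∎

**Proposition 2.3** *If $S$ satisfies (2.2), then $\kappa(S)=0$. Otherwise $P(\theta,R,\varepsilon)\ge c/\varepsilon$ for some $\theta<1$, $R$, $c>0$ and all small $\varepsilon$.*

**Proof.** Under (2.2) we have $P\le1$.

Suppose (2.2) fails at an obstruction with normal $\nu$. Translate the obstruction to $0$ and pass to coordinates adapted to $\nu$, with $w$ in the role of $u$. Then $0\in S\subset\{s\ge0\}$, and $S$ contains a point $d$ with $q(d)>0$. The component of $d$ that is $q$-orthogonal to $J\nu$ is also positive. So we may choose the coordinates to make $d=(w_0,s_0,0)$, with $s_0<\|w_0\|$.

Fix $\theta\in(s_0/\|w_0\|,1)$ and put $\alpha=\theta/\|w_0\|$. For $t\in[0,1]$, let
$$\varphi_t(z)=s+\tfrac\alpha2\|w-tw_0\|^2 .$$
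Let $z(t)$ minimize $\varphi_t$ over $S\cap\{\zeta=0\}$, and let $z_\lambda(t)$ minimize $\varphi_t+\lambda\|\zeta\|^2$ over $S$, where $\lambda\ge1$. Both minimizers are unique. Comparison with the point $0$ shows that they are uniformly bounded and satisfy $\alpha\|w-tw_0\|\le\theta$.

The vector $-(\alpha(w-tw_0),1,2\lambda\zeta)$ is normal to $S$ at $z_\lambda(t)$, so $z_\lambda(t)\in\Sigma_\theta$. Also $z_\lambda(t)\to z(t)$ as $\lambda\to\infty$, and $z(t)$ is continuous in $t$.

The optimality conditions at $z(t)$ and $z(t')$ give
$$|s(t)-s(t')|\le\theta\|w(t)-w(t')\| .$$
We have $w(0)=0$. If $w(1)=0$, then $z(1)=0$, and optimality would give $s_0\ge\theta\|w_0\|$. Hence $w(1)\ne0$.

Choose points of the arc with $\|w(t)\|=2\varepsilon,4\varepsilon,\dots$, and replace them by $z_\lambda(t)$ with $\lambda$ large. This gives at least $c/\varepsilon$ points counted by $P((1+\theta)/2,R,\varepsilon)$, for a fixed $R$. ∎

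## 3 An elimination algorithm

Let $f\in\mathcal F(\theta,R)$, where $\theta\le1$, and let $0<\varepsilon\le R$. Denote by $z^*=(u^*,v^*)$ an unknown solution in $R\mathbb B$. Put
$$\delta=\frac{\varepsilon}{20},\quad \mu=\frac{\delta^2}{R^2},\quad \gamma=1-\theta(1-\mu),\quad \rho=18R\gamma^{-3/2},\quad \tau=\frac{\delta^2}{9\rho}.$$
The map $T'=(1-\mu)T$ is $(1-\gamma)$-Lipschitz. Let $G$ be its graph, which is monotone.

To *probe* a point $z=(u,v)$ is to obtain a point $(\hat u,T\hat u)$ with $\|\hat u-u\|\le\delta$. If this is an $\varepsilon$-solution, the algorithm stops. Otherwise it adds $g=(\hat u,\hat v):=(\hat u,T'\hat u)$ to its data $\mathcal D\subset G$.

One query implements a probe. If $f$ is $L$-Lipschitz, a probe can instead be implemented by $O_L(\log(2R/\varepsilon))$ evaluations of $f$, using the contraction
$$x\mapsto x-(1+L)^{-2}\big(x+f(x)-\sqrt2\,u\big).$$

A point $z$ is *alive* if $q(z-g)\ge-\delta^2$ for all $g\in\mathcal D$. Define
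$$\Phi(z)=\max_{g\in G}\,\big(-q(z-g)\big)\ \ge\ \|v-T'u\|^2 .$$
Since $T'$ is a contraction, the maximum can locally be taken over a fixed compact subset of $G$. Points with $\Phi\le\delta^2$ stay alive forever. This applies to $z^*$, because for every $u$
$$\|v^*-T'u\|^2\le(1-\mu)\|v^*-Tu\|^2+\mu\|v^*\|^2\le\|u^*-u\|^2+\delta^2 .$$

Fix a set $\Omega$ that is maximal among the $4R^2$-antitone subsets of $S\cap\rho\mathbb B$ containing $S\cap R\mathbb B$. It exists by Zorn's lemma, and it is compact by maximality.

For compact $M\subset\Omega$, let $M_a$ be its alive part, and put $W(M)=\operatorname{conv}(M_a+\tau\mathbb B)$.

**Procedure E$(M)$.** While $M_a\ne\emptyset$, probe the centroid of $W(M)$.

**Algorithm 3.1** (An Elimination Algorithm)

**Step 0** Choose the parameters and $\Omega$ as above. Set $\mathcal D=\emptyset$.

**Step 1** Probe until no point of $\Sigma\cap\Omega$ is alive.

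**Step 2** Choose an alive point $z^0\in S\cap R\mathbb B$. Choose a set $M\ni z^0$ that is maximal among the $\delta^2$-antitone sets of alive points of $\Omega$.

**Step 3** Run E$(M)$.

Step 2 is possible because $z^*$ is alive. Section 4 gives three implementations of Step 1. We first analyze the other steps.

**Lemma 3.1** *Suppose a probe produces $g$, and some point $z$ satisfies*
$$\|z-g\|\le3\delta,\qquad \operatorname{dist}(z,S)\le\delta,\qquad q(z-z^*)\le9R^2 .$$
*Then the algorithm stops at that probe.*

**Proof.** Let $t=\|v-v^*\|$. Since $\|\hat v-(1-\mu)v^*\|\le(1-\mu)\|\hat u-u^*\|$, we have
$$t-\mu R\le\|v-(1-\mu)v^*\|\le5\delta+(1-\mu)\sqrt{t^2+9R^2}.$$
If $t\ge R^2/\delta$, the square root is at most $t+9\delta/2$, and so $\mu t\le11\delta$. If $t<R^2/\delta$, then $\mu t\le\delta$.

In both cases $\mu\|\hat v\|\le13\delta$, and hence $\|T\hat u-\hat v\|\le14\delta$. Thus $(\hat u,T\hat u)$ is within $18\delta<\varepsilon$ of $S$. ∎

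**Lemma 3.2** *If $M\subset\Omega$ is compact and $\delta^2$-antitone, then E$(M)$ ends after at most $Cn\log(2R/\varepsilon)$ probes, where $C$ is an absolute constant. It ends with an $\varepsilon$-solution or with no point of $M$ alive.*

**Proof.** All data lie in $3\rho\mathbb B$. Therefore moving $m,m'\in\Omega$ by at most $\tau$ changes $q(m-g)$ and $q(m-m')$ by at most $9\rho\tau=\delta^2$.

Let $z$ be the probed centroid and $g$ the resulting point. Suppose $z$ still belongs to $W(M)$ after $g$ is added. Write $z=\sum\lambda_im_i$ with $m_i\in M_a+\tau\mathbb B$. Then $q(m_i-g)\ge-2\delta^2$, while $q(z-g)\le\delta^2-\|v-\hat v\|^2$. By (2.3),
$$\operatorname{Var}\ge\|v-\hat v\|^2-3\delta^2. \tag{3.1}$$
This inequality holds for any compact $M\subset\Omega$.

In the present case $q(m_i-m_j)\le2\delta^2$, so $\operatorname{Var}\le\delta^2$ and $\|z-g\|\le3\delta$. Next, $\operatorname{dist}(z,S)\le\tau\le\delta$, because $S$ is convex. Finally, since $z^*\in\Omega$, (2.3) and (3.1) give
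$$q(z-z^*)=\sum\lambda_iq(m_i-z^*)-\operatorname{Var}\le4R^2+4\delta^2 .$$
By Lemma 3.1 the algorithm stops.

Hence every unsuccessful probe removes the centroid from the convex set $W(M)$. By Grünbaum's theorem [15], each half-space containing the centroid of a convex body contains more than a third of its volume. So the volume of $W(M)$ is multiplied by at most $2/3$.

While $W(M)$ is nonempty, it contains a ball of radius $\tau$ and lies in $2\rho\mathbb B$. Since $\gamma\ge\mu$, we have $\log(2\rho/\tau)=O(\log(2R/\varepsilon))$, and the bound follows. ∎

**Theorem 3.1** *Suppose Step 1 has been completed. Then the set $M$ of Step 2 contains a point with $\Phi\le\delta^2$. Consequently, Step 3 finds an $\varepsilon$-solution within $Cn\log(2R/\varepsilon)$ probes.*

**Proof.** The set $M$ is compact by maximality. Let $z=(u,v)$ minimize $\Phi$ on $M$, and suppose $\Phi(z)>\delta^2$. We shall find a point of $M$ with a smaller value.

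*First, $\|z\|<\rho$.* We have $\|v^0-T'u^0\|\le4R$, so
$$\|v-T'u\|^2\le\Phi(z^0)\le\sup_{t\ge0}\big\{(4R+(1-\gamma)t)^2-t^2\big\}\le16R^2/\gamma .$$
Put $t=\|v-v^*\|$. Since $z,z^*\in\Omega$, we have $\|u-u^*\|\le t+2R$. Therefore
$$t\le4R\gamma^{-1/2}+(1-\gamma)(t+2R)+R .$$
This gives $t\le7R\gamma^{-3/2}$ and $\|z\|\le17R\gamma^{-3/2}<\rho$.

*Second, we examine the active constraints.* Consider the compact sets
$$G_0=\{g\in G:-q(z-g)=\Phi(z)\}\ \cup\ \{g\in\mathcal D:-q(z-g)=\delta^2\},$$
$$M_0=\{m\in M:q(z-m)=\delta^2\}\ \cup\ \{m\in\Omega:q(z-m)=4R^2\}.$$
Since $G$ is monotone, (2.3) gives
$$q(z-\bar g)<0\qquad\text{for all }\bar g\in\operatorname{conv}G_0. \tag{3.2}$$

Now let $\bar m=\sum\lambda_im_i$ with $m_i\in M_0$, and put $c_i=q(z-m_i)$. The antitone properties of $M\subset\Omega$ give $q(m_i-m_j)\le c_i+c_j$. By (2.3),
$$q(z-\bar m)\ge\sum_i\lambda_ic_i-\tfrac12\sum_{i\ne j}\lambda_i\lambda_j(c_i+c_j)=\sum_i\lambda_i^2c_i>0. \tag{3.3}$$

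Let $D=\operatorname{conv}\big((z-G_0)\cup(M_0-z)\big)$. We claim that $JD$ does not meet $N_S(z)$. Suppose instead that $J\xi\in N_S(z)$, where
$$\xi=\alpha(z-\bar g)-\beta(z-\bar m),\qquad \alpha,\beta\ge0,\quad\alpha+\beta=1 .$$
If $M_0$ is empty, then $\beta=0$ and the terms involving $\bar m$ are omitted.

The point $z$ is alive, so by Step 1 it is not an obstruction. Thus $q(\xi)\ge0$. Since $\bar m\in S$, normality also gives $[\xi,z-\bar m]\ge0$. Hence
$$\alpha^2q(z-\bar g)=q\big(\xi+\beta(z-\bar m)\big)\ge\beta^2q(z-\bar m).$$
By (3.2) and (3.3), this forces $\alpha=\beta=0$, a contradiction. The claim is proved.

*Third, we move $z$.* Separate the compact convex set $JD$ strictly from the closed cone $N_S(z)$. The polar of that cone is the closure of $\mathbb R_+(S-z)$. So there is $d\in S-z$ with $[\xi,d]>0$ for all $\xi\in D$.

Along $d$, the functions $-q(\cdot-g)$ for $g\in G_0$ and $q(\cdot-m)$ for $m\in M_0$ all have negative derivative at $z$. The directional derivative of a maximum over a compact family is the maximum over the active members. Therefore, for small $t>0$, the point $z'=z+td$ has the following properties:

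- it lies in $S\cap\rho\mathbb B$ and is alive;
- $q(z'-m)\le4R^2$ for all $m\in\Omega$;
- $q(z'-m)\le\delta^2$ for all $m\in M$;
- $\Phi(z')<\Phi(z)$.

Maximality gives first $z'\in\Omega$ and then $z'\in M$. This contradicts the choice of $z$.

Thus $M$ contains a point that stays alive forever, and Lemma 3.2 gives the last assertion. ∎

## 4 Complexity of Algorithm 3.1

It remains to implement Step 1, and then to show that its cost is unavoidable.

**Theorem 4.1** *Let $0<\varepsilon\le R$ and $\ell=\log(2R/\varepsilon)$.*

*(i) If $S$ satisfies (2.2), then $N(1,R,\varepsilon)\le Cn\ell$, with $C$ absolute.*

*(ii) If $S$ is a polyhedron with $F$ faces contained in $\Sigma$, then*
$$N(1,R,\varepsilon)\le C_n(1+F)(R/\varepsilon)^{\kappa(S)}\ell .$$

*(iii) If $\theta<\vartheta<1$, then for every $S$*
$$N(\theta,R,\varepsilon)\le C\big(1+P(\vartheta,CR,\varepsilon)\big)\ell ,$$
*where $C$ depends only on $n,\theta,\vartheta$.*

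**Proof.** By Theorem 3.1, it suffices to count the probes in Step 1.

(i) The closure of $\Sigma\cap\Omega$ is $0$-antitone, so one call of Procedure E suffices.

(ii) Probe the centroid of $W(\Omega)$ repeatedly, until a probe leaves more than $5/6$ of its volume. As in Lemma 3.2, this takes $O(n\ell)$ probes. Let $z$ be the last centroid and $W'$ the final body. By Grünbaum's theorem, each half-space containing $z$ contains more than $1/6$ of the volume of $W'$.

Define $\beta$ by $(1-\beta)^{2n}=5/6$, and let $m,m'\in\Omega$ be alive. The set
$$\tfrac\beta2(m+m')+(1-\beta)W'$$
is a convex subset of $W'$ with $5/6$ of its volume. It must therefore contain $z$.

So $z$ is a convex combination of points of $\Omega_a+\tau\mathbb B$ in which $m$ and $m'$ have weights at least $\beta/2$. The value of $q$ on each difference of these points is at most $5R^2$. If $q(m-m')<0$, then (3.1) gives
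$$-3\delta^2\le\operatorname{Var}\le\tfrac52R^2+\tfrac{\beta^2}{4}\,q(m-m').$$
It follows that $|q(m-m')|\le12R^2/\beta^2$ for all alive $m,m'\in\Omega$.

Each face contained in $\Sigma$ has positive index at most $\kappa(S)$, by Proposition 2.2. By Proposition 2.1, the alive points of $\Omega$ in such a face are covered by $C_n(R/\varepsilon)^{\kappa(S)}$ compact $\delta^2$-antitone sets. Apply Procedure E to each of them.

(iii) Run the algorithm with accuracy $\vartheta\varepsilon$ on the rescaled set $\{(\vartheta u,v):(u,v)\in S\}$ and the map $T(\cdot/\vartheta)$. This map is $\theta_1$-Lipschitz, with $\theta_1=\theta/\vartheta<1$, so now $\rho\le CR$. Obstructions of the rescaled set come from points of $\Sigma_\vartheta$. Hence a monotone set of such obstructions in $\rho\mathbb B$, with $\varepsilon$-separated $u$-coordinates, has at most $P(\vartheta,CR,\varepsilon)$ points.

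Work in the rescaled coordinates. Let $h$ run through $2^j\delta,\dots,2\delta,\delta$, where $j$ is least with $2^j\delta>2\rho$. At level $h$, choose a maximal set of alive obstructions in $\Omega$ with $h$-separated $u$-coordinates, and probe its points.

After this level, each alive obstruction $z\in\Omega$ has a data point $g$ with $\|u-\hat u\|\le2h$. Being alive, it also satisfies $\|v-\hat v\|\le\sqrt5\,h$. Thus
$$\|z-g\|\le3h,\qquad\|v-T'u\|\le5h .$$
At the last level, Lemma 3.1 shows that either the algorithm has stopped or no such $z$ remains.

The first level uses at most one probe. Two points chosen at a later level $h/2$ satisfy
$$\|v-v'\|\le\theta_1\|u-u'\|+10h .$$
Thin the chosen set to separation $\max\{10h/(1-\theta_1),\varepsilon\}$, which is $O(h)$. This keeps a fixed fraction of the points, and the thinned set is monotone. So each of the $O(\ell)$ levels uses $O(1+P(\vartheta,CR,\varepsilon))$ probes. ∎

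**Theorem 4.2** *For each $\theta<1$ there are $\theta'<1$ and $c>0$, depending only on $\theta$ and $n$, such that*
$$N(\theta',R,\varepsilon)+1\ge c\,P(\theta,R,\varepsilon)$$
*for all $S,R,\varepsilon$. The bound holds already for $C^\infty$ maps, even if a query may return all derivatives of $f$ or of $T$ at a point. It also holds for randomized algorithms with success probability $2/3$.*

**Proof.** Constants in this proof depend only on $n$ and $\theta$.

Take a unit vector $\nu^0$ with $\|\nu^0_u\|\le\theta\|\nu^0_v\|$, and coordinates adapted to it. For some $\theta_1<1$, any pair satisfying (2.1) has
$$\|\zeta-\zeta'\|\le\theta_1\|w-w'\|,\qquad\|w-w'\|\ge c\varepsilon .$$
Choose $\beta>0$ with $\theta_2^2:=\theta_1^2+2\beta^2<1$. For $\nu$ near $\nu^0$, a half-space with outer normal $\nu$ has the form $\{s\ge l(w,\zeta)\}$, with $l$ affine and $\beta$-Lipschitz.

Finitely many such neighborhoods cover all the unit vectors in question. So a fixed fraction of a set realizing $P(\theta,R,\varepsilon)$ has normals in a single neighborhood. Call these points $z_i=(w_i,s_i,\zeta_i)$, and let $l$ be the maximum of the affine functions describing their supporting half-spaces. Then
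$$S\subset\{s\ge l(w,\zeta)\},\qquad l(w_i,\zeta_i)=s_i .$$

By Kirszbraun's theorem [16], $w_i\mapsto\zeta_i$ extends to a $\theta_1$-Lipschitz map $\zeta(\cdot)$ on $\mathbb R^n$. The map
$$U(w)=\big(l(w,\zeta(w)),\,\zeta(w)\big)$$
is $\theta_2$-Lipschitz, and its graph contains every $z_i$.

Lower the first component of $U$ by a large multiple of $\varepsilon$, and mollify. The function $s-l(w,\zeta)$ is Lipschitz and nonnegative on $S$. So we obtain a smooth $\theta_2$-Lipschitz map $U_0$, with $\|U_0-U\|\le C\varepsilon$, whose graph is everywhere more than $\varepsilon$ away from $S$.

Let $\chi$ be a smooth function supported in the open unit ball, with $\chi(0)=1$. Put
$$U_i(w)=U_0(w)+\chi\big((w-w_i)/r\big)\big(U(w_i)-U_0(w_i)\big).$$
Take $r=C'\varepsilon$, with $C'$ so large that each $U_i$ is $(1+\theta_2)/2$-Lipschitz. After thinning, $m\ge cP(\theta,R,\varepsilon)$ indices remain, and the closed balls $B_i$ of radius $r$ around the $w_i$ are disjoint.

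Every chord $\xi$ of the graph of $U_0$ or of a $U_i$ satisfies $q(\xi)\ge c\|\xi\|^2$. Along each graph, the maps $w\mapsto x$ and $w\mapsto u$ are therefore smooth and bi-Lipschitz between $n$-dimensional spaces. Hence they are diffeomorphisms onto $V$. So these are the graphs of smooth maps $f_0$ and $f_i$, with a common contraction factor $\theta'<1$. Each $f_i$ belongs to $\mathcal F(\theta',R)$, since its graph contains $z_i$.

A query can distinguish $f_i$ from $f_0$ only if the corresponding point of the graph of $f_0$ has $w\in B_i$. Every $\varepsilon$-solution for $f_i$ also has $w\in B_i$. Run an algorithm on $f_0$ for $N$ queries. Its queries and its output touch at most $N+1$ of the balls, and it fails on $f_i$ for every untouched ball. For a uniformly random $i$, its success probability is thus at most $(N+1)/m$. ∎

Combining Theorems 4.1 and 4.2 with Propositions 2.2 and 2.3 gives the main result.

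**Theorem 4.3** *Let $S\subset V\times V$ be nonempty, closed and convex, and put $\kappa=\kappa(S)$.*

*(i) We have*
$$\sup_{\theta<1,\ R>0}\ \limsup_{\varepsilon\to0}\frac{\log(1+N(\theta,R,\varepsilon))}{\log(1/\varepsilon)}=\kappa .$$

*(ii) If $S$ is semialgebraic, then $\kappa$ is the integer described in Proposition 2.2, and*
$$N(\theta,R,\varepsilon)=O\big(\varepsilon^{-\kappa}\log(1/\varepsilon)\big)$$
*for all $\theta<1$ and $R$. If $\kappa\ge1$, then $N(\theta,R,\varepsilon)\ge c\varepsilon^{-\kappa}$ for some $\theta<1$, $R$, $c>0$ and all small $\varepsilon$.*

*(iii) If $S$ is a polyhedron, the upper bound in (ii) also holds for $\theta=1$, that is, for all maximal monotone maps with a solution in $R\mathbb B$.*

*(iv) If (2.2) holds, then $\kappa=0$ and $N(1,R,\varepsilon)\le Cn\log(2R/\varepsilon)$ for $0<\varepsilon\le R$. If (2.2) fails, then $\kappa\ge1$, and $N(\theta,R,\varepsilon)\ge c/\varepsilon$ for some $\theta<1$, $R$, $c>0$ and all small $\varepsilon$.*

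## 5 Examples

We return to the coordinates $(x,y)$.

**Example 5.1** Consider $f(x)\preceq0$, $x\in X$, where $X$ is closed, convex and semialgebraic with nonempty interior. Then
$$\kappa=0\ \text{ if }X-K\subset X,\qquad \kappa=n-1\ \text{ otherwise.}$$

In the first case, both components of every normal to $S=X\times(-K)$ lie in $K$, so $\Sigma=\emptyset$. This covers (1.1) itself and the constraint $x\preceq0$.

For the second case, note that $\partial X$ is a $C^1$ hypersurface near each point of a dense subset. The set $X$ is the intersection of its supporting half-spaces at those points. So one of them, $x_0$, has a normal $a\notin K$. Choose a primitive idempotent $c$ with $\langle a,c\rangle<0$.

The largest eigenvalue of $y_0=c-e$ is simple. Hence $\partial(-K)$ is smooth near $y_0$, with normal $c$ there. Near $(x_0,y_0)$, the manifold $\partial X\times\partial(-K)$ consists of obstructions. Its tangent space is $a^\perp\times c^\perp$, which has positive index $n-1$ because $\langle a,c\rangle\ne0$.

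Conversely, a manifold as in Proposition 2.2 is immersed into $\partial X$ by $(x,y)\mapsto x$. Its dimension is thus at most $n-1$. In particular, both $x\succeq0$ and $\|x\|\le1$ give $\kappa=n-1$.

The next two examples use a standard consequence of the law of inertia. If a subspace $L\subset Z$ has codimension $m$, and $q$ has $m_-$ negative eigenvalues on $L^\perp$, then
$$L\text{ has positive index }n-m+m_-. \tag{5.1}$$

**Example 5.2** Consider $Ax+Bf(x)=p$, where $A,B:V\to V$ are linear and $(x,y)\mapsto Ax+By$ is onto. The normals are $(A^*\lambda,B^*\lambda)$. By (5.1), $\kappa$ is the number of negative eigenvalues of $AB^*+BA^*$. So every exponent $0,1,\dots,n$ occurs.

**Example 5.3** Consider $f(x)+Ax\le p$ in $\mathbb R^n$, and put $H=A+A^T$. The face with active set $I$ consists of obstructions exactly when $H_{II}$ is not copositive. By (5.1), its positive index is $n-|I|+m_-(H_{II})$. By eigenvalue interlacing, this number does not increase when $I$ is enlarged. So only minimal non-copositive sets $I$ matter.

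For such an $I$, it is known that $H_{II}$ has exactly one negative eigenvalue. To see this, note that the minimizer of its form over nonnegative unit vectors is positive, and so is an eigenvector. A second negative eigenvalue would give a negative definite plane through this vector. That plane would meet the boundary of the orthant in a nonzero vector, contradicting minimality.

Therefore $\kappa=0$ if $A$ is copositive. Otherwise
$$\kappa=n+1-s,$$
where $s$ is the least order of a non-copositive principal submatrix of $A$. By Theorem 4.3(iii), this is the exact exponent over all maximal monotone $f$.

## 6 Remarks

The exponent of $1/\varepsilon$ for system (1.2) is determined by the obstructions of $S$. We proved this for every closed convex $S$ when $f$ is strongly monotone and Lipschitz. For general maximal monotone $f$, we proved it when $S$ is a polyhedron or $\kappa(S)=0$. When $S$ is not polyhedral and $\kappa(S)\ge1$, the lower bound still applies to general monotone maps, but we have not proved a matching upper bound for that larger class.

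The results concern information. Algorithm 3.1 uses maximal antitone sets and centroids, and we give no bound on the cost of computing them. Except in Theorem 4.1(i), the constants may grow exponentially with $n$ or faster. The lower bounds apply to any method that learns $f$ through its values and derivatives, and hence to every smoothing Newton method for (1.2).
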